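\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Finite determinacy of generalized Hessians]{Generic finite determinacy of generalized Hessians for optimal value functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal value function of a parametric nonlinear program with $C^\infty$ data. The general results available for its generalized Hessian are upper estimates. We show that, apart from exceptional cases, finitely many derivatives of the data determine it exactly. Suppose that, at a given parameter, the program is inf-compact and has finitely many solutions, all satisfying the Mangasarian--Fromovitz constraint qualification (MFCQ). Replacing the data by their Taylor polynomials at these solutions leaves the generalized Hessian unchanged, unless the polynomials lie in a semialgebraic set whose codimension can be made arbitrarily large by raising the degree. The same holds for the graphical and strict graphical derivatives of the subdifferential. For almost every program, the result applies at every parameter where inf-compactness and the MFCQ hold, with a degree depending only on the dimensions. No convexity, uniqueness, strict complementarity or second order condition is assumed. For semialgebraic programs with smoothly varying coefficients and Lipschitzian optimal value, degree $q\ge2$ suffices outside a set of codimension $q$. Examples show that the exceptional set cannot be removed and that, for general programs, the degree must grow with the number of parameters.
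\end{abstract}
\maketitle

\section{Introduction}
\subsection{Aim of the work}
Let $f:\R^{n+m}\to\R$ and $g:\R^{n+m}\to\R^p$ be of class $C^\infty$, with $n,m\ge1$. Our subject is the optimal value function
\begin{equation}\label{phi}
\varphi(x):=\inf_y\,\{f(x,y)\mid g(x,y)\le0\},
\end{equation}
and we write $S(x)$ for the set of optimal solutions. We want to calculate the generalized Hessian of $\varphi$ in the sense of Mordukhovich, that is, the coderivative of its subdifferential:
\begin{equation}\label{hess}
\partial^2\varphi(\bar x|v)(w):=D^*(\partial\varphi)(\bar x|v)(w),\qquad v\in\partial\varphi(\bar x),\quad w\in\R^n.
\end{equation}

Fiacco \cite{Fiacco} gives the classical Hessian when the solution is unique and satisfies linear independence, strict complementarity and second order sufficiency. Motivated by Newton methods for bilevel, minmax and robust optimization, Zemkoho \cite{Zemkoho} went beyond this setting. He bounded \eqref{hess} from above by coderivatives of the solution and multiplier mappings, under convexity, uniqueness or additional qualification conditions. He also observed that these bounds can be too large, and left exact formulas for future work, even for linear and quadratic data. The distinction matters: an upper bound supplies no element of \eqref{hess}, and the regularity tests derived from it are only sufficient.

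Exact second order formulas in related settings rely on nondegeneracy or special structure. Mordukhovich and Rockafellar \cite{MR} prove an exact chain rule under a rank condition and show that the corresponding inclusion can otherwise be strict. Gfrerer and Outrata \cite{GO16} treat normal cone mappings of inequality systems under $2$-regularity conditions. Gfrerer and Mordukhovich \cite{GM} show that, under the Mangasarian--Fromovitz constraint qualification (MFCQ) alone, derivatives up to order two do not even decide tilt stability. The recent work \cite{BPT} dispenses with uniqueness for definable programs, but concerns first order information.

This leaves a basic question. \emph{Is \eqref{hess} determined at all by the derivatives of $f$ and $g$ at the optimal solutions?} Example \ref{ex:flat} shows that it is not always determined, even by derivatives of all orders. We prove that the failure has infinite codimension.

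Generic parametric programs have been studied by classifying their singularities when there are few parameters; see \cite{Bryz,JJT,HHT}. Our approach needs no classification and works in all dimensions. Its model is the theorem of Thom \cite{Thom} and Varchenko \cite{Var} that smooth map germs are, in general, topologically determined by a finite jet. Homeomorphisms do not preserve generalized Hessians, so we have to establish a much finer equivalence.

\subsection{Summary of the results and outline of the paper}
We use the following \emph{inf-compactness} condition at $\bar x$.
\begin{itemize}
\item[(A)] The value $\varphi(\bar x)$ is finite, and there are $\lambda>\varphi(\bar x)$ and a neighborhood $V$ of $\bar x$ such that the set $\{y\mid \exists x\in V:\ g(x,y)\le0,\ f(x,y)\le\lambda\}$ is bounded.
\end{itemize}
Write $h=(h_0,\dots,h_p):=(f,g)$ and suppose that $S(\bar x)=\{y^1,\dots,y^k\}$. Let $h^j$ be the Taylor polynomial of degree $D$ of $(x,y)\mapsto h(\bar x+x,y^j+y)$ at the origin. We call $(h^1,\dots,h^k)$ the \emph{$D$-jet of the program at $\bar x$}. The \emph{Taylor program} has the value function
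\begin{equation}\label{taylor}
\varphi^\sharp(\bar x+x):=\min_{1\le j\le k}\ \inf_{|y|\le\rho}\,\{h^j_0(x,y)\mid h^j_i(x,y)\le0,\ i=1,\dots,p\},
\end{equation}
where $\rho>0$ is small.

Our main result is Theorem \ref{thm:main}. Given $q\ge2$, take
\begin{equation}\label{degree}
\mu:=\big((p+1)(q+1)\big)^m,\qquad K:=(q+3)\mu,\qquad D:=q+K.
\end{equation}
There is a semialgebraic set $B$ of $D$-jets, of codimension at least $q$, with the following property. Suppose that (A) holds, the MFCQ holds at each $y^j$, and the jet is not in $B$. Then
\begin{equation}\label{exact}
\partial^2\varphi(\bar x|v)(w)=\partial^2\varphi^\sharp(\bar x|v)(w)
\quad\text{for all } v\in\partial\varphi(\bar x)=\partial\varphi^\sharp(\bar x),\ w\in\R^n.
\end{equation}
The right-hand side is described by finitely many polynomial inequalities in the Taylor coefficients. Thus \eqref{exact} is an exact pointbased formula.

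We actually show that a local change of variables, whose strict derivative at $(\bar x,v)$ is the identity, maps $\gph\partial\varphi$ onto $\gph\partial\varphi^\sharp$. Hence the other usual generalized derivatives of $\partial\varphi$ are also those of the Taylor program, and $\partial\varphi$ is semismooth$^*$. Everything holds for both the Mordukhovich and the Clarke subdifferential. If function values are recorded along with subgradients, the change of variables exists without any constraint qualification.

Theorem \ref{thm:generic} deduces that almost every program satisfies \eqref{exact} at \emph{every} parameter where (A) and the MFCQ hold. This includes parameters with several solutions, nonunique multipliers, or singular Hessians of any corank. The same is true of all members of almost every finite-dimensional family of programs.

Linear, quadratic and conic programs are too special to be covered by a statement about generic smooth data. Theorem \ref{thm:comp} treats them separately, as compositions of a lower semicontinuous semialgebraic function with a smooth coefficient map. Here the solution sets may be infinite. Degree $q$ suffices outside codimension $q$, and this degree is optimal for that class of compositions.

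Section \ref{sec:tools} collects the tools. Section \ref{sec:sub} shows that a generic member of a semialgebraic family keeps its second order behavior when its coefficients are allowed to vary slowly with $x$. Section \ref{sec:alg} absorbs Taylor remainders into such variations, following the idea of Thom and Varchenko. Section \ref{sec:smooth} reduces smooth programs to programs that are polynomial in $y$. Limitations and consequences are discussed in Section \ref{sec:final}.

\section{Notation and mathematical tools}\label{sec:tools}
For a locally closed set $C$, we denote the regular and limiting normal cones by $\widehat N_C$ and $N_C$; see \cite{Mord}. The coderivative of a set-valued mapping $F$ is
\[
D^*F(x|v)(w):=\{w^*\mid (w^*,-w)\in N_{\gph F}(x,v)\}.
\]
The regular coderivative uses $\widehat N$ instead. The directional limiting coderivative uses limits of regular normals at points approaching $(x,v)$ from a given direction. The graphs of the graphical and strict graphical derivatives are the contingent and paratingent cones to $\gph F$. The mapping is \emph{semismooth$^*$} at $\bar z\in\gph F$ if
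\[
\langle z^*,z-\bar z\rangle=o(|z-\bar z|)\quad\text{as } z\to\bar z \text{ in } \gph F,
\]
uniformly over unit vectors $z^*\in\widehat N_{\gph F}(z)$; see \cite{GO21}. Mappings with locally closed semialgebraic graphs have this property \cite{Jourani,GO22}.

For $\psi:\R^n\to\R\cup\{+\infty\}$, the Mordukhovich subdifferential $\partial\psi(x)$ consists of the $v$ with $(v,-1)\in N_{\epi\psi}(x,\psi(x))$. The closed convex hull of this cone defines the Clarke subdifferential $\bar\partial\psi(x)$, and we put $\bar\partial^2\psi:=D^*(\bar\partial\psi)$. We also use the \emph{lifted graphs}
\[
\Gamma(\psi):=\{(x,\psi(x),v)\mid v\in\partial\psi(x)\},\qquad
\bar\Gamma(\psi):=\{(x,\psi(x),v)\mid v\in\bar\partial\psi(x)\}.
\]
The MFCQ holds at a feasible point if some $e\in\R^m$ satisfies $\nabla_yg_i\,e<0$ for all active indices $i$.

A map $H$ has \emph{strict derivative} $L$ at $\bar z$ if the Lipschitz constant of $H-L$ on the ball of radius $\delta$ about $\bar z$ tends to zero with $\delta$. We use two facts.
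\begin{itemize}
\item[(S1)] A product of two Lipschitz maps has strict derivative zero at $\bar z$ if both factors vanish there, or if one factor has value and strict derivative zero there.
\item[(S2)] If $L$ is invertible, then $H$ is a local homeomorphism whose inverse has strict derivative $L^{-1}$. Moreover, $N_{H^{-1}(C)}(\bar z)=L^\top N_C(H(\bar z))$ for locally closed $C$; see \cite[Theorems 1.17 and 1.60]{Mord}.
\end{itemize}

\begin{defn}
Two sets satisfy $C\approx C'$ at $\bar z$ if $C=H^{-1}(C')$ near $\bar z$ for some map $H$ that fixes $\bar z$ and has strict derivative $I$ there.

Let $\psi$ and $\psi'$ have the same finite value $\bar r$ at $\bar x$, and let their epigraphs be locally closed at $(\bar x,\bar r)$. We write $\psi\sim\psi'$ at $\bar x$ if, for every $v\in\R^n$, both $\Gamma(\psi)\approx\Gamma(\psi')$ and $\bar\Gamma(\psi)\approx\bar\Gamma(\psi')$ at $(\bar x,\bar r,v)$.
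\end{defn}

By (S2), both relations are equivalence relations. The second depends only on the germs of the epigraphs at $(\bar x,\bar r)$.

\begin{prop}\label{prop:transfer}
Let $\psi\sim\psi'$ at $\bar x$, with both functions Lipschitz near $\bar x$. Then $\partial\psi(\bar x)=\partial\psi'(\bar x)$, and $\gph\partial\psi\approx\gph\partial\psi'$ at $(\bar x,v)$ for each $v$ in this set. At this point, $\partial\psi$ and $\partial\psi'$ have the same limiting, regular and directional limiting coderivatives, and the same graphical and strict graphical derivatives. One is semismooth$^*$ if and only if the other is.

The same holds for $\bar\partial$. The assertions about $\partial$ also hold when $\psi$ and $\psi'$ are indicator functions.
\end{prop}

\begin{proof}
Let $H$ relate the lifted graphs at $(\bar x,\bar r,v)$. Since it fixes this point, $v\in\partial\psi(\bar x)$ if and only if $v\in\partial\psi'(\bar x)$. Let $\pi$ delete the middle coordinate, and put $H_1(x,u):=\pi H(x,\psi(x),u)$. For indicator functions, use $0$ in place of $\psi(x)$. Then $H_1$ has strict derivative $I$ at $\bar z:=(\bar x,v)$. It maps the germ of $C:=\gph\partial\psi$ onto that of $C':=\gph\partial\psi'$, because $H$ does so for the lifted graphs. As $H_1$ is locally injective, $C\approx C'$. Both sets are locally closed.

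The map $H_1$ preserves limits of difference quotients at $\bar z$, including those with two moving points. The contingent and paratingent cones therefore agree. The regular normal cones agree by polarity, and the limiting ones by (S2).

Finally, take $z_i\to\bar z$ in $C\setminus\{\bar z\}$ and bounded $z_i^*\in\widehat N_C(z_i)$. Put $b_i:=H_1(z_i)$. There are $\varepsilon_i\to0$ such that $\langle z_i^*,b-b_i\rangle\le\varepsilon_i|b-b_i|$ for $b\in C'$ near $b_i$. Let $z_i'$ be a nearest point of $C'$ to $b_i+s_iz_i^*$, with $s_i>0$ small. Then
\[
|z_i'-b_i|^2\le2s_i\langle z_i^*,z_i'-b_i\rangle\le2s_i\varepsilon_i|z_i'-b_i|.
\]
Hence $z_i^*+(b_i-z_i')/s_i$ is a regular normal to $C'$ at $z_i'$ within $2\varepsilon_i$ of $z_i^*$. Choosing $s_i\le|z_i-\bar z|$ gives $|z_i'-z_i|=o(|z_i-\bar z|)$. By symmetry, the assertions on directional coderivatives and semismoothness$^*$ follow. The proof for $\bar\partial$ is identical.
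\end{proof}

We use standard properties of semialgebraic sets: quantifier elimination, semialgebraic choice, dimension theory, Sard's theorem and decomposition into $C^2$ cells; see \cite{vdD}. Two deeper results are needed. The first is the existence of Lipschitz stratifications, due to Mostowski \cite{Most} and Parusi\'nski \cite{Par}. The semialgebraic version is contained in \cite{NV}.

\begin{thm}\label{thm:strat}
Let $W$ be a compact semialgebraic set, with finitely many given semialgebraic subsets. There are closed semialgebraic sets $W=W_e\supseteq\dots\supseteq W_0\supseteq W_{-1}=\emptyset$ with the following properties.
\begin{itemize}
\item[(i)] Each $W_j\setminus W_{j-1}$ is empty or a $C^2$ manifold of dimension $j$. Its connected components are called strata, and each given subset is a union of strata.
\item[(ii)] Every Lipschitz vector field on $W_j$ tangent to the strata extends to a Lipschitz vector field on $W$ tangent to the strata.
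\end{itemize}
\end{thm}

The second is Malgrange's preparation theorem \cite[Chapter IV]{GG}. Let $\mathcal E$ be the ring of $C^\infty$ germs in $(x,y)$ at the origin, and let $\fn$ be the ideal generated by $x_1,\dots,x_n$.

\begin{thm}\label{thm:malg}
Let $\mathfrak b$ be an ideal of $\mathcal E$. If $e_1,\dots,e_s$ span $\mathcal E/(\mathfrak b+\fn)$ over $\R$, then every germ is congruent modulo $\mathfrak b$ to $\sum_ic_i(x)e_i$ for some $C^\infty$ germs $c_i$.
\end{thm}

\section{On the subdifferentials of a semialgebraic family}\label{sec:sub}
For $X\subseteq\R^\kappa\times\R^s$ and $t\in\R^\kappa$, put $X_t:=\{z\mid(t,z)\in X\}$. For a map $\tau:\R^s\to\R^\kappa$, put $X_\tau:=\{z\mid(\tau(z),z)\in X\}$. The maps $\tau$ below need not be semialgebraic. Part (i) of the next lemma is the usual construction behind the Lipschitz isotopy lemma \cite{Par}.

\begin{lem}\label{lem:flow}
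Let $\mathcal X$ be a finite family of semialgebraic subsets of $\R^\kappa\times\R^s$. There is a semialgebraic set $Z\subseteq\R^\kappa$ with $\dim Z<\kappa$ such that, near every point $(\bar t,\bar z)$ with $\bar t\notin Z$, there is a Lipschitz $s\times\kappa$ matrix function $A$ with the following properties.
\begin{itemize}
\item[(i)] For $e\in\R^\kappa$ and $X\in\mathcal X$, an integral curve of the field $(e,A(t,z)e)$ that meets $X$ lies in $X$.
\item[(ii)] Let $\tau$ be $C^1$ with $\tau(\bar z)=\bar t$. For every $z_0$ near $\bar z$, there is a map $H$ fixing $z_0$, with strict derivative
\[
I-A(\tau(z_0),z_0)\nabla\tau(z_0)
\]
at $z_0$, such that $X_\tau=H^{-1}(X_{\tau(z_0)})$ near $z_0$ for all $X\in\mathcal X$.
\end{itemize}
\end{lem}

\begin{proof}
Identify $\R^{\kappa+s}$ with an open cube by applying $\xi\mapsto\xi/\sqrt{1+\xi^2}$ in each coordinate. Apply Theorem \ref{thm:strat} to the closed cube, with the open cube and the members of $\mathcal X$ as the given subsets. Return to the original coordinates, and let $Z$ be the union of the sets of critical values of $(t,z)\mapsto t$ on the strata. By Sard's theorem, $\dim Z<\kappa$.

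Let $\bar t\notin Z$, and let $\Sigma$ be the stratum through $(\bar t,\bar z)$, of dimension $j$. There are $C^1$ tangent fields $\xi_1,\dots,\xi_\kappa$ on $\Sigma$, supported in a small neighborhood of this point, whose $t$-components at the point form the identity matrix. Extend them by zero to $W_j$, and then extend them by Theorem \ref{thm:strat}(ii). Near the point, the matrix of $t$-components has a Lipschitz inverse. Multiplying by this inverse gives Lipschitz fields $(e,A(t,z)e)$ tangent to all strata.

By uniqueness for ordinary differential equations, the times that an integral curve spends in any given stratum form an open set. The curve therefore remains in one stratum. This proves (i).

For (ii), put $t_0:=\tau(z_0)$. For $z$ near $z_0$, start at $(\tau(z),z)$ and follow the field with $e=t_0-\tau(z)$ for unit time. Write the endpoint as $(t_0,H(z))$. By (i), $z\in X_\tau$ if and only if $H(z)\in X_{t_0}$. Furthermore,
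\[
H(z)=z-\tilde A(z)\big(\tau(z)-t_0\big),
\]
where $\tilde A(z)$ is the time average of $A$ along the curve. Gronwall's inequality shows that $\tilde A$ is Lipschitz, and $\tilde A(z_0)=A(t_0,z_0)$. By (S1), the product $(\tilde A(z)-\tilde A(z_0))(\tau(z)-t_0)$ has strict derivative zero at $z_0$. This gives the stated derivative of $H$.
\end{proof}

We now apply the lemma twice, first to epigraphs and then to lifted graphs.

\begin{thm}\label{thm:subst}
Let $U\subseteq\R^\kappa$ be open and semialgebraic. Let $\Theta:U\times\R^n\to\R\cup\{+\infty\}$ be semialgebraic, with each $\Theta_t:=\Theta(t,\cdot)$ lower semicontinuous. There is a semialgebraic set $Z$ with $\dim Z<\kappa$ for which the following holds.

Let $\bar t\in U\setminus Z$ with $\Theta(\bar t,0)$ finite. Let $\tau:\R^n\to\R^\kappa$ be $C^2$ near $0$, with $\tau(0)=\bar t$ and $\nabla\tau(0)=0$. Assume that either
\begin{itemize}
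\item[(a)] $\nabla^2\tau(0)=0$, or
\item[(b)] $\tau$ takes its values in an affine space $\bar t+E$ on which $\Theta(\cdot,0)$ is constant near $\bar t$.
\end{itemize}
Then $\psi(x):=\Theta(\tau(x),x)$ satisfies $\psi\sim\Theta_{\bar t}$ at $0$.
\end{thm}

\begin{proof}
Write $z=(x,r)$ and $\bar z:=(0,\Theta(\bar t,0))$. Apply Lemma \ref{lem:flow} to the two sets
\[
X:=\epi\Theta,\qquad X':=\{(t,0,\Theta(t,0))\mid t\in U,\ \Theta(t,0)<\infty\}.
\]
Apply it separately to $Y:=\{(t,z,u)\mid (z,u)\in\Gamma(\Theta_t)\}$ and its Clarke counterpart $\bar Y$. These two sets are semialgebraic by quantifier elimination and Carath\'eodory's theorem. Let $Z$ be the union of the exceptional sets, and let $A$ come from the first application, at $(\bar t,\bar z)$. We regard $\tau$ also as a function of $z$ or of $(z,u)$.

Consider the $(n+1)\times n$ matrix function
\[
G(z):=A(\tau(x),z)\nabla\tau(x)
=\big[A(\tau(x),z)-A(\bar t,\bar z)\big]\nabla\tau(x)+A(\bar t,\bar z)\nabla\tau(x).
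\]
We claim that its value and strict derivative at $\bar z$ are zero. This holds for the first summand by (S1), and it is clear for the second in case (a). In case (b), take $e\in E$. The integral curve of $(e,Ae)$ through $(\bar t,\bar z)$ lies in $X'$, so its $z$-component is constant for small times. Thus $A(\bar t,\bar z)e=0$, and the second summand vanishes identically.

Since $\epi\psi=X_\tau$, Lemma \ref{lem:flow}(ii) shows that $\epi\psi$ is locally closed at $\bar z$. Together with (S2), it gives
\[
N_{\epi\psi}(z)=\big\{\big(u-G(z)^\top(u,s),\,s\big)\ \big|\ (u,s)\in N_{\epi\Theta_{\tau(x)}}(z)\big\}
\]
for every $z=(x,r)\in\epi\psi$ near $\bar z$. The linear map in this formula is invertible, so the formula also holds for the closed convex hulls. Put
\[
Q(z,u):=\big(z,\ u-G(z)^\top(u,-1)\big).
\]
Taking $s=-1$ and $r=\psi(x)$, we obtain $Y_\tau=Q^{-1}(\Gamma(\psi))$ and $\bar Y_\tau=Q^{-1}(\bar\Gamma(\psi))$ for $z$ near $\bar z$.

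Fix $v\in\R^n$. By the claim and (S1), $Q$ fixes $(\bar z,v)$ and has strict derivative $I$ there. Hence $\Gamma(\psi)\approx Y_\tau$ at this point. As $\nabla\tau(0)=0$, the second application of Lemma \ref{lem:flow}(ii) gives $Y_\tau\approx Y_{\bar t}=\Gamma(\Theta_{\bar t})$ there. The same argument applies to $\bar Y$.
\end{proof}

\section{Generalized Hessians in the presence of algebraic structure}\label{sec:alg}
Consider a linear, quadratic, polynomial or semidefinite program in $y$ that includes a fixed bound on $|y|$. Its optimal value is a lower semicontinuous semialgebraic function $\theta$ of its coefficients. If the coefficients are given by a smooth map $c(x)$, then $\varphi=\theta\circ c$. The following theorem imposes no rank condition on $c$. Part (ii) will be used in the next section.

\begin{thm}\label{thm:comp}
Let $q\ge2$, and let $\mathcal T$ be the space of polynomial maps $\R^n\to\R^d$ of degree at most $q$.
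\begin{itemize}
\item[(i)] Let $\theta:\R^d\to\R\cup\{+\infty\}$ be lower semicontinuous and semialgebraic. There is a semialgebraic set $B\subseteq\mathcal T$ of codimension at least $q$ such that
\[
\theta\circ c\sim\theta\circ P\quad\text{at }0
\]
whenever $c$ is $C^\infty$ near $0$, $\theta(c(0))$ is finite, and the Taylor polynomial $P\in\mathcal T$ of $c$ is not in $B$.
\item[(ii)] Let $C\subseteq\R^d$ be semialgebraic with $\dim C<d$, and let $(\theta_b)_{b\in C}$ be a semialgebraic family of such functions. Then (i) holds for maps with $c(0)\in C$, with $\theta_{c(0)}$ in place of $\theta$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Call $P\in\mathcal T$ \emph{sufficient} if $\theta(P(0))=+\infty$, or if the conclusion holds for all $c$ with Taylor polynomial $P$. Order the coordinates of $\mathcal T$ by increasing degree. We prove that, in every semialgebraic $C^2$ cell of codimension less than $q$, the polynomials that are not sufficient lie in a semialgebraic subset of smaller dimension. Starting with $\mathcal T$, and repeatedly decomposing the remaining set into cells, we then obtain $B$ after at most $q$ steps.

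In a cell, each coordinate is either \emph{free}, and ranges over an open interval, or \emph{bound}, and is a $C^2$ function of the preceding free coordinates. The number of bound coordinates is the codimension. The free coordinates give a parametrization $t\mapsto P_t$ of the cell by an open semialgebraic set $U\subseteq\R^\kappa$. Since there are fewer than $q$ bound coordinates, there is a degree $j\in\{0,\dots,q-1\}$ in which all coordinates are free.

Apply Theorem \ref{thm:subst} to $\Theta(t,x):=\theta(P_t(x))$. We show that $P_{\bar t}$ is sufficient for $\bar t\in U\setminus Z$. Let $E\subseteq\R^\kappa$ be the subspace of the coordinates of degree $j$, and write its elements as $\sigma=(\sigma_\alpha)_{|\alpha|=j}$, with $\sigma_\alpha\in\R^d$. Replacing $\bar t$ by $\bar t+\sigma$ leaves all coefficients of degree less than $j$ unchanged. Every monomial of degree greater than $j$ is divisible by one of degree $j$. Hence
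\[
P_{\bar t+\sigma}(x)-P_{\bar t}(x)=\sum_{|\alpha|=j}x^\alpha\big(\sigma_\alpha+\gamma_\alpha(\sigma,x)\big),
\]
where $\gamma$ is $C^2$ and $\gamma(0,x)=\gamma(\sigma,0)=0$. If $c$ has Taylor polynomial $P_{\bar t}$, then Taylor's formula gives
\[
c(x)-P_{\bar t}(x)=\sum_{|\alpha|=j}x^\alpha R_\alpha(x),\qquad R\in C^\infty,\quad R(x)=O(|x|^{q+1-j}).
\]
By the implicit function theorem, the equation $\sigma+\gamma(\sigma,x)=R(x)$ has a $C^2$ solution $\sigma(x)$ near $0$ with $\sigma(0)=0$. Since $\gamma=O(|\sigma||x|)$, we have $\sigma(x)=O(|x|^{q+1-j})$. With $\tau:=\bar t+\sigma$, it follows that
\[
\theta(c(x))=\Theta(\tau(x),x).
\]
As $q+1-j\ge2$, we have $\nabla\tau(0)=0$. If $j=0$, then $\sigma=O(|x|^3)$ and condition (a) of Theorem \ref{thm:subst} holds. If $j\ge1$, then $P_t(0)$ is constant on $\bar t+E$ near $\bar t$, and (b) holds. In both cases $P_{\bar t}$ is sufficient.

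(ii) Start with the set $\{P\mid P(0)\in C\}$ and use $\Theta(t,x):=\theta_{P_t(0)}(P_t(x))$. Every cell in this set has a bound coordinate of degree zero. Thus $j\ge1$ and $P_{\tau(x)}(0)=c(0)$, and the preceding argument applies unchanged.
\end{proof}

\begin{rem}
If $\theta$ is Lipschitz near $c(0)$, Proposition \ref{prop:transfer} turns the conclusion into equality of the generalized Hessians. The proposition also applies when $\theta$ is the indicator function of $\R^d_-$. So, outside codimension $q$, the limiting coderivative of the normal cone mapping of $\{x\mid c(x)\le0\}$ is determined by the derivatives of $c$ up to order $q$. No constraint qualification or $2$-regularity condition is assumed; compare \cite{GO16}.
\end{rem}

\begin{example}[The degree $q$ is optimal]
Let $n=d=1$ and
\[
\theta(z):=|z|^{1/(q-1)},\qquad c(x):=ax^{q-1}(1+\beta x)^{q-1},\qquad a\ne0.
\]
The Taylor polynomial of degree $q-1$ is $ax^{q-1}$ for every $\beta$. Near $0$ we have $\theta(c(x))=\alpha|x|(1+\beta x)$, where $\alpha:=\theta(a)$. Taking limits from $x>0$ gives $2\alpha\beta\in\partial^2(\theta\circ c)(0|\alpha)(1)$. For $\beta=0$ this set is $\{0\}$. An exceptional set in degree $q-1$ must therefore contain all the polynomials $ax^{q-1}$ with $a\ne0$, and these form a set of codimension $q-1$.
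\end{example}

\section{Generalized Hessians in the absence of algebraic structure}\label{sec:smooth}
We return to general smooth data $h=(f,g)$. Fix $q\ge2$, and let $\mu$, $K$ and $D$ be given by \eqref{degree}. Let $\mathcal P$ be the space of polynomial maps $\R^m\to\R^{1+p}$ of degree at most $K$. Each element of $\mathcal P$ is regarded as a program in $y$. In the first two subsections, the reference point is the origin.

\subsection{Fritz John points of finite multiplicity}
Let $a_h(x,y)$ be the vector of all minors of order $p+1$ of the $(1+p)\times(m+p)$ matrix
\[
M_h(x,y):=\begin{bmatrix}\nabla_yf(x,y)&0\\ \nabla_yg(x,y)&\operatorname{diag}g(x,y)\end{bmatrix}.
\]
By the Fritz John conditions, $a_h$ vanishes at every local solution. Let $\fa_0\subseteq\R[[y]]$ be the ideal generated by the Taylor series of the components of $a_h(0,\cdot)$. Define the \emph{multiplicity} $\mult(h):=\dim\R[[y]]/\fa_0$. Then
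\begin{equation}\label{trunc}
\mult(h)\le\mu\iff\dim\R[[y]]/\big(\fa_0+(y)^{\mu+1}\big)\le\mu.
\end{equation}
Indeed, under the condition on the right, the ideals $\fa_0+(y)^i$, $0\le i\le\mu+1$, cannot all be distinct. Nakayama's lemma then gives $(y)^\mu\subseteq\fa_0$. The same lemma, applied to smooth germs, yields the following consequence of $\mult(h)\le\mu$:
\begin{equation}\label{mono}
y^\beta\ \text{lies in the ideal of smooth germs generated by }a_h(0,\cdot)\ \text{ whenever }|\beta|=\mu.
\end{equation}
Note that \eqref{trunc} involves only the derivatives of $h(0,\cdot)$ up to order $\mu+1$.

The next lemma is a quantitative counterpart, for programs, of Tougeron's theorem that finite multiplicity holds in general \cite{Toug}.

\begin{lem}\label{lem:codim}
The set $\{P\in\mathcal P\mid\mult(P)>\mu\}$ is algebraic and has codimension at least $q$.
\end{lem}

\begin{proof}
By \eqref{trunc}, the set is defined by an upper bound on the rank of a matrix with polynomial entries. The same condition defines an algebraic cone $V$ in the complexification of $\mathcal P$. It suffices to find a complex subspace of dimension $q$ that meets $V$ only at zero. Then $V$ has codimension at least $q$, and so does its set of real points.

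Choose a $(1+p)\times m$ matrix $\Lambda$ all of whose square submatrices are nonsingular, for example a Cauchy matrix. Put
\[
P^{(j)}_i(y):=\sum_{l=1}^m\Lambda_{il}\,y_l^{\,j},\qquad 0\le i\le p,\quad 2\le j\le q+1.
\]
Suppose that the minors for $P^{(j)}$ all vanish at a complex point $y\ne0$. Then some $u=(u_0,\dots,u_p)\ne0$ satisfies $\sum_iu_i\nabla P_i^{(j)}(y)=0$ and $u_iP_i^{(j)}(y)=0$ for $i\ge1$. Euler's identity gives the latter equation for $i=0$ as well. The submatrix of $\Lambda$ indexed by the supports of $u$ and $y$ therefore has a nonzero left kernel and a nonzero right kernel. This is impossible, since it has full rank.

The minors for $P^{(j)}$ are thus homogeneous polynomials, of degree at most $\delta:=(p+1)(q+1)$, whose only common zero is the origin. The same is true of $m$ generic forms of degree $\delta$ in their ideal. B\'ezout's theorem gives $\mult(P^{(j)})\le\delta^m=\mu$.

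Now let $P$ be a nonzero complex combination of $P^{(2)},\dots,P^{(q+1)}$. After scaling, its term of lowest degree is some $P^{(j)}$. Each nonzero minor for $P^{(j)}$ is the initial form of the corresponding minor for $P$. Passing to the ideal of initial forms preserves the dimension of the quotient, so $\mult(P)\le\mult(P^{(j)})\le\mu$. The span of the $P^{(j)}$ is the required subspace.
\end{proof}

\begin{lem}\label{lem:strict}
Suppose that $y=0$ is a local solution of the program $h(0,\cdot)$ and $\mult(h)\le\mu$. Then $y=0$ is a strict local solution of every program whose data differ from $h(0,y)$ by $O(|y|^{\mu+2})$.
\end{lem}

\begin{proof}
The function
\[
\omega(y):=\max\{f(0,y)-f(0,0),\,g_1(0,y),\dots,g_p(0,y)\}
\]
is nonnegative near $0$. We show that $\omega(y)\ge\varepsilon|y|^{\mu+1}$ near $0$ for some $\varepsilon>0$. The corresponding function for the modified data is then positive for small $y\ne0$, which proves the lemma.

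Suppose instead that $\omega(y_i)=o(|y_i|^{\mu+1})$ for some nonzero $y_i\to0$. Ekeland's principle gives points $y_i'$ with $|y_i'-y_i|\le|y_i|/2$ and $\omega(y_i')\le\omega(y_i)$, at which $\omega$ has a subgradient of norm $o(|y_i|^\mu)$. This subgradient is a convex combination of the gradients of the terms attaining the maximum. Its vector of weights $u^i$ satisfies
\[
(u^i)^\top M_h(0,y_i')=o(|y_i'|^\mu),
\]
because every $g_l$ with positive weight equals $\omega(y_i')$ at that point. Hence the smallest singular value of $M_h(0,y_i')$, and with it $|a_h(0,y_i')|$, is $o(|y_i'|^\mu)$. This contradicts \eqref{mono}.
\end{proof}

\subsection{Reduction to a program that is polynomial in $y$}
Suppose that $y=0$ is the only solution of $h(0,\cdot)$ on the ball $|y|\le\rho$. Denote by $\mathrm E(h)$ the germ at $(0,f(0,0))$ of the closed set
\[
\{(x,r)\mid\exists\,|y|\le\rho:\ f(x,y)\le r,\ g(x,y)\le0\}.
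\]
By compactness, all points $y$ occurring here tend to $0$ as $(x,r)\to(0,f(0,0))$. So the germ does not depend on the choice of such a $\rho$.

As in classical finite determinacy theory \cite{Toug}, we divide the data by a power of a Jacobian ideal. No change of variables is needed here, since optimal values depend only on the data at Fritz John points.

\begin{prop}\label{prop:model}
Suppose that $y=0$ is a local solution of $h(0,\cdot)$ and $\mult(h)\le\mu$. Let $c_h(x)\in\mathcal P$ be the Taylor polynomial of $h(x,\cdot)$ at $y=0$. There is a $C^\infty$ germ $c:\R^n\to\mathcal P$ such that
\[
c(x)=c_h(x)+O(|x|^{q+1})
\]
and the data $\tilde h(x,y):=c(x)(y)$ satisfy $\mathrm E(\tilde h)=\mathrm E(h)$.
\end{prop}

\begin{proof}
Let $\fa\subseteq\mathcal E$ be generated by the components of $a_h$. By \eqref{mono}, $(y)^\mu\subseteq\fa+\fn$. The components of $h(x,y)-c_h(x)(y)$ therefore lie in
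\[
(y)^{K+1}\subseteq(\fa+\fn)^{q+3}\subseteq\fa^3+\fn^{q+1}.
\]
Modulo $\fa^3$, each of them has the form $\sum_{|\alpha|=q+1}x^\alpha e_\alpha(x,y)$ with $e_\alpha\in\mathcal E$. The monomials in $y$ of degree less than $3\mu$ span $\mathcal E/(\fa^3+\fn)$. By Theorem \ref{thm:malg}, we may replace each $e_\alpha$ by a polynomial in $y$ of degree less than $3\mu\le K$, with coefficients smooth in $x$. This gives $c=c_h+O(|x|^{q+1})$ such that all components of $h-\tilde h$ lie in $\fa^3$.

It follows that $h-\tilde h$ and its first derivatives are $O(|a_h|^2)$. Hence $a_{\tilde h}-a_h=O(|a_h|^2)$. Since $a_h(0,0)=0$, we obtain $|a_{\tilde h}-a_h|\le|a_h|/2$ near the origin. There, $a_h$ and $a_{\tilde h}$ have the same zeros, and $h=\tilde h$ at these zeros.

By Lemma \ref{lem:strict}, $y=0$ is a strict local solution of both programs at $x=0$, so both germs are defined. Let $(x,r)\in\mathrm E(h)$ be near the base point, and let $y$ solve $h(x,\cdot)$ on the ball. Then $y$ is near $0$, so it is a local solution without the ball constraint. Thus $a_h(x,y)=0$ and $\tilde h(x,y)=h(x,y)$, which gives $(x,r)\in\mathrm E(\tilde h)$. The reverse inclusion follows by exchanging $h$ and $\tilde h$.
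\end{proof}

\subsection{The exact formula}
Let $\mathcal J$ be the space of polynomial maps $\R^{n+m}\to\R^{1+p}$ of degree at most $D$.

\begin{thm}\label{thm:main}
Let $k\ge1$ and $q\ge2$, and let $D$ be given by \eqref{degree}. There is a semialgebraic set $B\subseteq\mathcal J^k$ of codimension at least $q$ with the following property. Consider a program with $C^\infty$ data that satisfies {\rm(A)} at $\bar x$, has exactly $k$ solutions there, and whose $D$-jet at $\bar x$ is not in $B$. Then, for all sufficiently small $\rho>0$ in \eqref{taylor}:
\begin{itemize}
\item[(i)] $\varphi\sim\varphi^\sharp$ at $\bar x$.
\item[(ii)] If the MFCQ holds at all solutions, then all conclusions of Proposition \ref{prop:transfer} hold for $\varphi$ and $\varphi^\sharp$. In particular, \eqref{exact} holds and $\partial\varphi$ is semismooth$^*$ at $(\bar x,v)$ for every $v\in\partial\varphi(\bar x)$. The same is true for $\bar\partial$.
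\end{itemize}
\end{thm}

\begin{proof}
Let $C\subseteq\mathcal P^k$ consist of the tuples $b=(b^1,\dots,b^k)$ such that $y=0$ is a strict local solution of each $b^j$. This set is semialgebraic. It has positive codimension, since $a_{b^j}(0)=0$ is a nontrivial algebraic condition. Choose a semialgebraic function $\rho(b)>0$ such that $0$ is the only solution of each $b^j$ on the closed ball of radius $\rho(b)$. For $P\in\mathcal P^k$, put
\[
\theta_b(P):=\min_{1\le j\le k}\ \inf_{|y|\le\rho(b)}\{P^j_0(y)\mid P^j_i(y)\le0,\ i=1,\dots,p\}.
\]
This is a semialgebraic family of lower semicontinuous functions. Theorem \ref{thm:comp}(ii) gives an exceptional set $B'$, of codimension at least $q$, in the space $\mathcal T$ of polynomial maps $\R^n\to\mathcal P^k$ of degree at most $q$.

Let $\Pi:\mathcal J^k\to\mathcal T$ retain the terms $x^\alpha y^\beta$ with $|\alpha|\le q$ and $|\beta|\le K$. It is a linear surjection because $D=q+K$. Define
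\[
B:=\Pi^{-1}(B')\ \cup\ \{(h^1,\dots,h^k)\mid\mult(h^j)>\mu\text{ for some }j\}.
\]
By \eqref{trunc} and Lemma \ref{lem:codim}, this set is semialgebraic and has codimension at least $q$.

Now take a program as in the statement, with $\bar x=0$, and put $\hat h^j(x,y):=h(x,y^j+y)$. By \eqref{trunc}, both $\hat h^j$ and its Taylor polynomial $h^j$ have multiplicity at most $\mu$. By Lemma \ref{lem:strict}, $y=0$ is a strict local solution of both at $x=0$. Choose $\rho$ so small that it is their only solution on the ball of radius $\rho$, for every $j$.

By (A), the infimum in \eqref{phi} is attained if $x$ is near $0$ and $\varphi(x)<\lambda$. Moreover, feasible points with $f(x,y)\le r$ approach $S(0)$ as $(x,r)\to(0,\varphi(0))$. As germs at $(0,\varphi(0))$, we therefore have
\[
\epi\varphi=\bigcup_j\mathrm E(\hat h^j),\qquad \epi\varphi^\sharp=\bigcup_j\mathrm E(h^j).
\]
Apply Proposition \ref{prop:model} to each $\hat h^j$ and each $h^j$. We obtain smooth germs $c,c^\sharp:\R^n\to\mathcal P^k$ with the same Taylor polynomial
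\[
P=\Pi(h^1,\dots,h^k)\notin B'
\]
of degree $q$. Here $b:=P(0)$ lies in $C$ by Lemma \ref{lem:strict}. The two epigraph germs above are those of $\theta_b\circ c$ and $\theta_b\circ c^\sharp$. Theorem \ref{thm:comp}(ii) gives
\[
\varphi\ \sim\ \theta_b\circ P\ \sim\ \varphi^\sharp,
\]
which proves (i).

The MFCQ involves only values and first derivatives, so it passes from $\hat h^j$ to $h^j$. The value functions of all these programs on the ball are then Lipschitz near $0$ by \cite{GD}. Hence so are $\varphi$ and $\varphi^\sharp$. Proposition \ref{prop:transfer} now gives (ii), since $\varphi^\sharp$ is semialgebraic.
\end{proof}

\begin{rem}\label{rem:QE}
The assertion that $w^*\in\partial^2\varphi^\sharp(\bar x|v)(w)$ for all small $\rho$ is a first order formula over the reals in $(h^1,\dots,h^k,v,w,w^*)$. Quantifier elimination converts it into a Boolean combination of polynomial inequalities depending only on $n,m,p,k$ and $D$. Under the assumptions of Theorem \ref{thm:main}(ii), this single system describes $\partial^2\varphi(\bar x|v)$ exactly.
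\end{rem}

\subsection{Generic programs and families of programs}
We perturb the data by polynomials multiplied by the weight $\chi(x,y):=\exp(-|x|^2-|y|^2)$. The weight only serves to keep the perturbations and their derivatives bounded. The case $\ell=0$ below is that of a single parametric program.

\begin{thm}\label{thm:generic}
Let $h_\xi(x,y)$, $\xi\in\R^\ell$, be data that are $C^\infty$ in $(\xi,x,y)$. Put
\[
q:=(m+1)(n+\ell+1),
\]
and let $D$ be given by \eqref{degree}. For Lebesgue almost every polynomial map $e:\R^{n+m}\to\R^{1+p}$ of degree less than $(n+\ell+2)(D+1)$, the following holds.

For every $\xi$ and every $\bar x$ at which the program $h_\xi+\chi e$ satisfies {\rm(A)}, it has at most $n+\ell+1$ solutions, and its $D$-jet lies outside the exceptional set of Theorem \ref{thm:main}. In particular, \eqref{exact} holds at every such point where all solutions satisfy the MFCQ.
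\end{thm}

\begin{proof}
Let $k\le n+\ell+2$. Polynomials of degree less than $k(D+1)$ interpolate arbitrary $D$-jets at $k$ distinct points, and $\chi$ never vanishes. Hence the map sending $(\xi,x,y^1,\dots,y^k,e)$ to the jets of $h_\xi+\chi e$ at the points $(x,y^j)$ is a submersion into $\mathcal J^k$ wherever the $y^j$ are distinct.

Consider a semialgebraic subset of $\mathcal J^k$ of codimension greater than $\ell+n+km$. Its preimage is a finite union of $C^1$ manifolds of dimension smaller than that of the space of polynomials $e$. The projection of the preimage to that space is null. So, for almost every $e$, the jets never meet the subset.

For $k\le n+\ell+1$, this applies to $B$, because $q>\ell+n+km$.

It remains to exclude $k=n+\ell+2$ distinct solutions. At each solution there is an index set $I\subseteq\{1,\dots,p\}$ such that
\[
g_I=0,\qquad \operatorname{rank}\nabla_y(f,g_I)\le|I|.
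\]
These conditions have codimension $|I|+\max\{m-|I|,0\}\ge m$ and do not involve the value of $f$. Equality of the $k$ objective values adds $k-1$ independent conditions. The total codimension is at least $km+n+\ell+1$, so the preceding argument applies again.
\end{proof}

\section{Final discussion and future work}\label{sec:final}
Two features of Theorems \ref{thm:main} and \ref{thm:generic} cannot be avoided: there is an exceptional set, and the degree is not bounded independently of the dimensions.

\begin{example}[An exceptional program]\label{ex:flat}
Let $\eta(s):=\exp(-1/s^2)$, with $\eta(0):=0$, and consider
\[
\varphi(x):=\min_y\big\{\tfrac12|y|^2\ \big|\ y_1\ge x_1,\ y_2\ge\eta(x_2)-x_1\big\}
=\tfrac12(x_1)_+^2+\tfrac12\big(\eta(x_2)-x_1\big)_+^2.
\]
This is a strongly convex quadratic program with linearly independent constraints. Every Taylor program of degree at least two at $\bar x=0$ has $\varphi^\sharp(x)=x_1^2/2$ near $0$. Thus $\partial^2\varphi^\sharp(0|0)(e_1)=\{e_1\}$, where $e_1=(1,0)$. On the region $0<x_1<\eta(x_2)$, however, $\nabla^2\varphi(x)\to\operatorname{diag}(2,0)$ as $x\to0$. Hence $2e_1\in\partial^2\varphi(0|0)(e_1)$.
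\end{example}

\begin{example}[The degree must grow with $n$]
Let $k\ge2$, $n=2k-1$ and $m=p=1$. Take any data that are uniformly close, with derivatives up to order $2k+1$, to
\[
f(x,y)=y^{2k}+\sum_{j=1}^{2k-2}x_jy^j,\qquad g(x,y)=y^2-1.
\]
We show that, at some parameter, the derivatives of order less than $k$ do not determine $\bar\partial^2\varphi$.

By the implicit function theorem, there is a point $(\bar x,\bar y)$ near the origin where $\partial_y^jf=0$ for $1\le j\le2k-1$. Since $\partial_y^{2k}f>0$, we have $S(\bar x)=\{\bar y\}$. The vectors $b_j:=\nabla_x\partial_y^jf(\bar x,\bar y)$, $1\le j\le2k-2$, are linearly independent. The versal unfolding theorem \cite{AGV} gives a local coordinate $Y=Y(x,y)$, vanishing at $(\bar x,\bar y)$, in which
\[
f=c_0(x)+Y^{2k}+\sum_{j=1}^{2k-2}c_j(x)Y^j,\qquad c_j(\bar x)=0\quad(j\ge1).
\]
Differentiating in $x$ shows that $\nabla c_1(\bar x),\dots,\nabla c_i(\bar x)$ and $b_1,\dots,b_i$ have the same span for each $i\le2k-2$. So $c=(c_1,\dots,c_{2k-2})$ is a submersion, and locally $\varphi=c_0+\psi\circ c$, where $\psi(z):=\min_Y(Y^{2k}+\sum_jz_jY^j)$.

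Choose distinct small numbers $Y_1,\dots,Y_k$ with sum zero. Let $z$ consist of the coefficients of $Y,\dots,Y^{2k-2}$ in $\prod_s(Y-Y_s)^2$. Near $z$, the function $\psi$ is the minimum of $k$ smooth functions. Their gradients $(Y_s^j)_j$ at $z$ are affinely independent; let $u$ be their barycenter. Near $(z,u)$, the graph of $\bar\partial\psi$ lies over the manifold on which all $k$ functions agree. Hence $\bar\partial^2\psi(z|u)(0)$ contains the span of the differences of the gradients. Taking divided differences and letting all $Y_s\to0$, we find that $\bar\partial^2\psi(0|0)(0)$ contains the span of the first $k-1$ coordinate vectors. Changing coordinates by the submersion $c$ gives, for $v:=\nabla_xf(\bar x,\bar y)$,
\[
\spn\{b_1,\dots,b_{k-1}\}\ \subseteq\ \bar\partial^2\varphi(\bar x|v)(0)\ \subseteq\ \spn\{b_1,\dots,b_{2k-2}\}.
\]
The right-hand side is a hyperplane. Take a small vector $e$ outside it, and add $\langle e,x-\bar x\rangle(y-\bar y)^{k-1}$ to $f$. This preserves $S(\bar x)$, $v$ and all derivatives of order less than $k$ at $(\bar x,\bar y)$. It moves $b_{k-1}$ out of the original hyperplane, and therefore changes the generalized Hessian.
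\end{example}

The results bear on the Newton methods that motivated \cite{Zemkoho}. Consider an inclusion $0\in F(x):=G(x)+\bar\partial\varphi(x)$, with $G$ of class $C^1$, at a solution where Theorem \ref{thm:main}(ii) applies. Then $F$ is semismooth$^*$ there, which is the smoothness hypothesis of the Newton method in \cite{GO21}. Metric regularity, strong metric subregularity and strong metric regularity of $F$ are characterized by its coderivative and its graphical and strict graphical derivatives; see \cite{GO22}. Each property therefore holds if and only if it holds with $\varphi^\sharp$ in place of $\varphi$. As in Remark \ref{rem:QE}, this gives necessary and sufficient conditions in terms of finitely many derivatives of the data.

Several questions remain. The formula comes from quantifier elimination, and we make no claim that it is cheap to evaluate. The exceptional set is constructed from stratifications, and a direct membership test would be useful. The preparation theorem was applied to $C^\infty$ data, so the finite smoothness needed in Section \ref{sec:smooth} is still to be determined. Finally, the degree in Theorem \ref{thm:comp} is optimal, but for general programs there is a wide gap between \eqref{degree} and the linear lower bound above.

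\end{document}
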